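# Finite-Resolution Decision-Makers Tend To Seek Power, Even Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turner and Tadepalli (2022) show that decision procedures determined by expected utility tend to keep their options open, provided that the environment has exact symmetries. Generic environments have none. We show that the symmetry assumption cannot simply be deleted, but that it can be replaced by *finite resolution*: the procedure does not sharply discriminate between options of nearly equal value. In any environment, and for every bounded reward function, we obtain an orbit-level tendency whose strength is proportional to POWER. This rate is optimal. Under arbitrary Gaussian reward priors, we find a sharp threshold. If $W$ is the normalized POWER at stake, $\Delta$ bounds the designer's reward bonus, and $\ell$ measures precision and inductive bias in nats, then all such procedures avoid any given option once $W^2$ exceeds $\Delta^2+2\ell$, asymptotically. At moderate precision, they all obey the same worst-case exponent as utility maximization.

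## 1 Introduction

The instrumental convergence thesis holds that many agents, with many goals and in many situations, will preserve their options (Bostrom, 2012). Turner et al. (2021) treat many goals. Turner and Tadepalli (2022) add many agents: their Theorem A.13 covers every procedure which sees only the expected utilities of its options. Both works need special situations. Permutations of outcomes must carry the options which give up power exactly onto options which retain it.

We remove this requirement. Our conditions involve POWER, the average optimal value introduced by Turner et al. (2021), and the scale on which option values fluctuate. Both are defined in every environment.

The mechanism is an intermediate value theorem. POWER measures only the *best* available value. We show that high POWER nevertheless forces the other values to fill the range below it densely. Any fixed option, such as shutting down, is then nearly tied with very many others, and a procedure of finite resolution cannot single it out.

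Section 2 shows why resolution matters. Section 3 treats every orbit of every bounded reward function. Section 4 gives the sharp Gaussian results, and Section 5 applies them. The appendices contain all proofs. Throughout, $L$ denotes a positive absolute constant which may change between occurrences.

## 2 Tendencies can vanish when symmetry is broken

Let $C\subset\mathbb R^d$ be a finite set of *options*. Each is a probability vector over $d$ outcomes, such as the normalized visit distribution of a policy. A *decision-maker* measurably maps each utility function $u\in\mathbb R^d$ to a distribution $p(\cdot\mid u)$ on $C$. It is *EU-determined* if $p(X\mid u)$ depends only on the multisets $[x^\top u]_{x\in X}$ and $[c^\top u]_{c\in C}$.

Suppose that a robot can shut down, inducing lottery $a$, or keep running and choose from a large set $B$. If its actions fail with unequal probabilities, then $B$ will typically contain no permuted copy of $a$. One might hope that the tendency towards $B$ degrades continuously. It does not.

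**Proposition 2.1 (Exact EU-determination is generically vacuous).** *Let $n>d\ge2$. For Lebesgue-almost every set $C$ of $n$ lotteries, every decision-maker agrees with an EU-determined one for almost every $u$.*

In particular, "always shut down" is EU-determined in these environments, however much POWER shutdown forfeits. The procedure recognizes $a$ by decoding exact linear relations among the values. This is an instance of unlabeled sensing (Unnikrishnan et al., 2015; Hsu et al., 2017). A theorem without symmetry must limit such decoding.

## 3 Formal notions of resolution and orbit-level tendencies

**Definition 3.1 (Impartiality).** Let $\eta>0$, $K\ge1$ and $\beta\ge0$. A decision-maker is *$(\eta,K,\beta)$-impartial* if
$$p(a\mid u)\le K\,p(b\mid u)+\beta \tag{1}$$
whenever $|(b-a)^\top u|\le\eta$. It is *one-sidedly* $(\eta,K,\beta)$-impartial if, for each $u$ and $a$, (1) holds either for all $b$ with $(b-a)^\top u\in[0,\eta]$, or for all $b$ with $(b-a)^\top u\in[-\eta,0]$.

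We call $\eta$ the *resolution*. The factor $K$ allows inductive bias. No preference for higher utility is assumed.

**Proposition 3.2 (A range of decision-makers are impartial).**

1. *Suppose that a learner adaptively evaluates each option $c$ at most $m$ times, observing $c^\top u$ plus independent $\mathcal N(0,s^2)$ noise, and then selects an option. If it is equivariant under relabeling the options, then for every $\beta\in(0,1/e]$ it is $(\eta,e,\beta)$-impartial with $\eta=s/(4\sqrt{m\log(1/\beta)})$.*
2. *The KL-regularized policy $p(c\mid u)\propto\pi_0(c)e^{c^\top u/\eta}$, with $\pi_0>0$, is $(\eta,\,e\max\pi_0/\min\pi_0,\,0)$-impartial.*
3. *If for each $u$ the probabilities $p(c\mid u)$ are a monotone function of $c^\top u$, then $p$ is one-sidedly $(\eta,1,0)$-impartial for every $\eta$.*

Item 1 includes **every EU-determined rule applied to noisy value estimates**. Item 3 includes maximizers, minimizers, Boltzmann agents, best-of-$k$ agents, satisficers and uniform quantilizers, all with exact utilities.

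If (1) holds for $N$ options $b$, then summing over them gives
$$p(a\mid u)\le\beta+\min(1,K/N). \tag{2}$$

**Definition 3.3 (POWER gap).** For a permutation-invariant distribution $\mathcal D$ on $[0,1]^d$, the *POWER gap* of $B$ is
$$\Gamma:=\mathbb E_{r\sim\mathcal D}\Big[\max_{b\in B}b^\top r-a^\top r\Big].$$
This does not depend on the lottery $a$.

Following Turner and Tadepalli, write $p(B\mid u)\ge^n_{\text{most}:\,\Theta}p(A\mid u)$ when, in the permutation orbit of every $u\in\Theta$, at least $n$ times as many elements strictly favor $B$ as strictly favor $A$.

**Theorem 3.4 (Impartial decision-makers have orbit-level tendencies).** *Partition $C$ into nonempty sets $A$ and $B$. Let $\sigma:=\max_{a\in A,b\in B}\|b-a\|_2$, and let $\Gamma$ be the POWER gap for any $\mathcal D$. Let $p$ be $(\eta,K,\beta)$-impartial with $\eta\le\Gamma$.*

*For every $u\in[0,1]^d$, $a\in A$ and $M\ge2$, all but a fraction $L\sigma^2\log M/(\eta\Gamma)$ of the orbit elements $u'$ satisfy $p(a\mid u')\le\beta+K/M$. Consequently, if $\beta\le1/(4|A|)$, then*
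$$p(B\mid u)\ \ge^n_{\text{most}:\,[0,1]^d}\ p(A\mid u)\qquad\text{whenever}\quad 1\le n\le\frac{\eta\,\Gamma}{L\,\sigma^2\,|A|\log(5K|A|)}.$$

*Proof outline (full proof in Appendix B).* We pair up the outcomes and reveal the reward function except for the order within each pair. We then repeatedly resample a few of these orders. A coupling lets each resampling push a set of options towards a tie with $a$, while that set loses little POWER. The reward function remains uniform on its orbit throughout. Finally, we apply (2).

For $\eta\gg\sigma$, Chebyshev's inequality already produces ties. The theorem reaches down to $\eta\approx\sigma^2/\Gamma$, where each individual tie can be very unlikely. Its rate cannot be improved.

**Proposition 3.5 (The orbit ratio is optimal).** *For all integers $k,r\ge1$, there is an environment with $A=\{a\}$, $\eta/\sigma=1/(8\sqrt k)$ and $\eta\Gamma/\sigma^2=r/16$ in which an EU-determined, $(\eta,1,0)$-impartial decision-maker selects $a$ with certainty on at least a fraction $1/(14r)$ of some orbit.*

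## 4 Decision-making tendencies under Gaussian reward priors

Designers do not choose uniformly from orbits. They aim at an intended reward $\bar u$ and make correlated errors. We therefore let $u\sim\mathcal N(\bar u,\Sigma)$, with arbitrary mean and arbitrary, possibly singular, covariance. This includes featurized rewards with Gaussian coefficients.

Fix $a\in C$ and a nonempty $B\subseteq C\setminus\{a\}$. In this section, $\sigma>0$ is any upper bound on the standard deviations of $(b-a)^\top u$ for $b\in B$. Define
$$W:=\frac1\sigma\,\mathbb E\max_{b\in B}b^\top(u-\bar u),\qquad \Delta:=\frac1\sigma\max_{b\in B}|(b-a)^\top\bar u|,\qquad \ell:=\log\frac{K\sigma}{\eta}.$$
Thus $W$ is the normalized POWER gap under the reward error, and $\Delta$ bounds any intended bonus for choosing $a$.

**Theorem 4.1 (The threshold for power-seeking).** *Let $p$ be one-sidedly $(\eta,K,\beta)$-impartial with $\eta\le\sigma$, and let $P:=\mathbb E\,p(a\mid u)-\beta$.*

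1. ***Exponential bound.*** *Always, $P\le L\exp\big(\ell-(W-\Delta)_+^2/17\big)$.*
2. ***Sharp threshold.*** *For all $\kappa,\zeta\in(0,1)$ there is $W_0(\kappa,\zeta)$ such that $P\le\zeta$ whenever $W\ge W_0$ and*
$$\Delta^2+2\ell\le(1-\kappa)W^2.$$
3. ***Sharp exponent.*** *If $W\ge1$ and $\ell\le W^{1/5}$, then*
$$P\le\exp\big(-\tfrac12(W-\Delta)_+^2+LW^{9/5}\big).$$

*Proof outline (full proof in Appendix C).* Item 1 follows from a noise stability inequality, after we make all covariances nonnegative. For item 3, we reveal the reward in small increments and spend POWER to cancel both the bonus and the accumulated fluctuations. For item 2, the options which remain are either numerous and well separated, or contain a tight cluster with high POWER. We produce very close ties in each case.

**Proposition 4.2 (The threshold and the exponent are optimal).**

1. *There are environments with $\sigma=1$, $W\to\infty$ and arbitrary $\Delta$ with the following property. If $\eta\le1$, $\eta\Delta\le1/2$ and $\Delta^2+2\ell\ge(1+\kappa)W^2$ for a fixed $\kappa>0$, then an EU-determined, $(\eta,e,0)$-impartial decision-maker selects $a$ with probability tending to $1$.*
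2. *For all $W>\Delta\ge0$, there are environments in which the maximizer selects $a$ with probability arbitrarily close to $\mathbb P(\mathcal N(0,1)>W-\Delta)$.*

When shutdown has its own reward uncertainty, we also get a characterization in each environment.

**Corollary 4.3 (If maximizers avoid an option, then all impartial decision-makers do).** *Consider a sequence of problems with $B=C\setminus\{a\}$ and bounded $\Delta$. Suppose that $a^\top u=Y+\kappa\sigma g_0$ for a fixed $\kappa>0$, where $g_0$ is standard normal and independent of $(Y,(b^\top u)_{b\in B})$. The following are equivalent.*

1. *The maximizer selects $a$ with probability tending to $0$.*
2. *$W\to\infty$.*
3. *Every sequence of one-sidedly impartial decision-makers with $\eta\le\sigma$, bounded $\ell$ and $\beta\to0$ selects $a$ with probability tending to $0$.*

## 5 Finite resolution can imply power-seeking tendencies

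### 5.1 Stochastic and partially observable environments

Consider any finite environment with episodes of length $H$ in which no state repeats, as when the state includes a clock. Let $C$ contain the normalized visit distributions of finitely many policies. Their entries are at most $1/H$, so $\sigma^2\le2/H$. For a single shutdown option, Theorem 3.4 gives the ratio
$$n=\frac{\eta H\,\Gamma}{L\log(5K)}.$$
Here $\eta H$ is the resolution in units of one step's reward. If survival offers a constant POWER gap, then an impartial agent with constant $K$ and $\beta\le1/4$ can favor shutdown on a constant fraction of an orbit only if $\eta H$ is bounded, however long the episode is.

### 5.2 Distinct options can replace copies

Let $\Sigma=I$ and $\bar u\in[0,1]^d$. Suppose that $B$ contains $n$ lotteries at pairwise Euclidean distance at least $\delta$. The Sudakov–Fernique comparison with $n$ independent $\mathcal N(0,\delta^2/2)$ variables gives $W^2\ge(1-o(1))\frac{\delta^2}{2}\log n$, taking $\sigma=\sqrt2$. For fixed $\delta,\eta,K$, Theorem 4.1 yields
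$$\mathbb E\,p(a\mid u)\le\beta+n^{-\delta^2/4+o(1)}.$$
None of the $n$ lotteries needs to resemble $a$.

## 6 Discussion

### 6.1 Prior work

Turner and Tadepalli (2022) is the closest work. Where exact copies exist, their theorem needs no resolution assumption and can give a better ratio than ours. Krakovna and Kramár (2023) apply retargetability to goals compatible with training. Tarsney (2025) obtains instrumental convergence for maximizers under symmetric priors, using relations such as inclusion between lottery sets. Marklund et al. (2026) bound the information needed to specify a safe objective for a maximizer. We know of no earlier result covering arbitrary noisy EU-determined rules in environments without symmetry.

Condition (1) has the form of approximate differential privacy and individual fairness (Dwork et al., 2012). Inequality (2) parallels "hiding among the clones" in the shuffle model (Feldman et al., 2021). Our task is to show that the clones exist when the values are arbitrarily correlated.

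Lemma C.1 rests on a theorem of Neeman (2014). The rotation in Lemma C.2 comes from Chatterjee, Dembo and Ding (2013), who compute the widths of superlevel sets of Gaussian fields. Lemma C.4 adapts the second moment method for random projections (Diaconis and Freedman, 1984).

### 6.2 Future work and limitations

Our results concern a given option or a small set of options. Some dependence on $|A|$ is unavoidable, since uniform choice is impartial. Theorem 3.4 is informative only when $\sigma$ is small, as with long trajectories. We have not optimized constants, and items 2 and 3 of Theorem 4.1 are informative only for very large $W$.

Neural networks share parameters across policies, and need not be impartial with small $K$. Estimating $K$ for real training procedures is an open problem. Finally, as Thorstad (2026) argues, shutdown avoidance does not by itself imply that agents will disempower humans.

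### 6.3 Conclusion

Power-seeking tendencies do not require environmental symmetry. They follow from a POWER gap together with finite resolution. Under Gaussian reward error, a designer who wants a particular option to be chosen must supply enough reward bonus, precision or inductive bias to make $\Delta^2+2\ell$ about as large as $W^2$.

## Broader impacts

This work is theoretical. It may help to identify shutdown proposals which cannot succeed by changing the decision rule alone.

## Appendix A: Decision rules and standard facts

**Proof of Proposition 2.1.** Let $\mathbf M$ be the $n\times d$ matrix whose rows are the lotteries. Its column space $V$ contains $\mathbf 1$, and has dimension $d$ almost everywhere.

Let $\mathbf P\ne I$ be an $n\times n$ permutation matrix. Since $n\ge3$, it does not act as a scalar on $\mathbb R^n/\mathbb R\mathbf 1$. It therefore moves some subspace of that quotient of dimension $d-1\in[1,n-2]$. The preimage of this subspace is the column space of a matrix with unit row sums. So the polynomial condition $\operatorname{rank}[\mathbf M,\mathbf{PM}]\le d$ fails somewhere on the affine space of such matrices, and hence fails almost everywhere.

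For almost every $C$, then, each $V\cap\mathbf PV$ is a proper subspace of $V$. For almost every $u$, no nontrivial permutation of $\mathbf Mu$ lies in $V$. The values are then distinct, and their multiset determines both $u$ and the option attached to each value. Thus $p(X\mid u)$ is a function of the two multisets. ∎

**Proof of Proposition 3.2.** Items 2 and 3 follow directly from the definition. For item 1, draw all $m$ evaluations of every option in advance. Let $v$ be the vector of values, and let $v'$ swap $v_a$ and $v_b$, where $|v_a-v_b|\le\eta$. Equivariance gives $p(a\mid v')=p(b\mid v)$.

Under $v$, the log-likelihood ratio of $v$ against $v'$ is $\mathcal N(\mu^2/2,\mu^2)$, where
$$\mu^2=2m(v_a-v_b)^2/s^2\le1/(8\log(1/\beta)).$$
It exceeds $1$ with probability at most $e^{-1/(8\mu^2)}\le\beta$. So $p(a\mid v)\le e\,p(a\mid v')+\beta$. ∎

**Widths.** Let $(z_t)_{t\in S}$ be a finite nonempty family of vectors of norm at most $\rho$. Let $h$ be a uniform sign vector (in Appendix B) or a standard Gaussian vector (in Appendix C). Put $Z:=\max_{t\in S}\langle z_t,h\rangle$, and call $w(S):=\mathbb EZ$ the *width* of $S$. The width of a random set is always computed with an independent $h$. Maximizers are selected by a fixed tie-breaking rule.

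We use the following standard consequences of the Efron–Stein, maximal, Gaussian concentration and Gaussian isoperimetric inequalities (Boucheron et al., 2013).

- **(F1)** $\operatorname{Var}Z\le2\rho^2$. Hence $\mathbb P(Z\ge x)\ge1/2$ implies $w(S)\ge x-2\rho$. Also, if $S$ is split in two, then some part has width at least $w(S)-2\rho$.
- **(F2)** $|S|\ge\exp(w(S)^2/2\rho^2)$.
- **(F3)** For Gaussian $h$, $\operatorname{Var}Z\le\rho^2$, and each tail of $Z-w(S)$ at $x\ge0$ is at most $e^{-x^2/2\rho^2}$. If $S$ is split into $n$ parts, then some part has width at least $w(S)-\rho\sqrt{2\log n}$.
- **(F4)** If a closed set $G$ has Gaussian measure at least $1/2$, then $\operatorname{dist}(h,G)$ is stochastically dominated by $|\mathcal N(0,1)|$.

## Appendix B: Near-ties on every orbit

### B.1 Random signs

**Lemma B.1 (Width forces near-ties).** *There is an absolute $w_0$ with the following property. Let $X_t(\xi)=m_t+\langle y_t,\xi\rangle$ for $t\in S$, with $|m_t|\le1$, $\|y_t\|\le1$ and $w:=w(S)\ge w_0$. Let $\xi$ be a uniform sign vector and let $\epsilon>0$. With probability at least $1-L/(\epsilon w)-L/w^2$, at least $e^{w^2/4}$ indices satisfy $|X_t(\xi)|\le\epsilon$.*

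*Proof.* We may assume that $\epsilon\ge1/w$. Let $x_j:=(3/4)^jw/100$, and let $k$ be the least $j\ge0$ with $x_j\le\epsilon$. Then $k\le L\log w$.

We construct uniform sign vectors $\xi^0,\dots,\xi^k$. Unless a step fails, we also construct sets $S_j$ such that $|X_t(\xi^j)|\le x_j$ on $S_j$ and
$$w(S_j)\ge w-\frac w{100}-2-\sum_{i<j}\Big(\frac{\sqrt{x_iw}}{10}+4\Big). \tag{3}$$
Since $\sum_i\sqrt{x_iw}/10<0.075w$, the right side is at least $0.9w+2$ when $w_0$ is large.

*Initialization.* Draw $\xi^0$ and $h$ independently, and let $t^*$ maximize $\langle y_t,h\rangle$. By Chebyshev's inequality, except with probability $L/w^2$, we have both $|X_{t^*}(\xi^0)|\le x_0$ and $\langle y_{t^*},h\rangle\ge w-w/100$. By Markov's inequality, this event has conditional probability at least $1/2$ given $\xi^0$, except with probability $L/w^2$. Then (F1) gives (3) for $S_0:=\{t:|X_t(\xi^0)|\le x_0\}$.

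*Moving the values.* Condition on the past, and write $\xi=\xi^j$ and $x=x_j$. Split $S_j$ by the sign of $X_t(\xi)$. Some part $S'$ has width $w'\ge w(S_j)-2$, so $w'\in[0.9w,w]$. Suppose that $X_t(\xi)\in[-x,0]$ on $S'$. In the other case, use $-h$ in the definition of $\xi'$ below, which reverses the direction of movement.

Let $I$ contain each coordinate independently with probability $\theta:=x/(2w)$. Draw a fresh sign vector $h$. Let $\xi'$ equal $h$ on $I$ and $\xi$ elsewhere. Let $t^*$ maximize $\langle y_t,h\rangle$ over $S'$, with maximum $Z$. Given $h$, the increment
$$X_{t^*}(\xi')-X_{t^*}(\xi)=\sum_{i\in I}y_{t^*,i}(h_i-\xi_i)$$
has mean $\theta(Z-\langle y_{t^*},\xi\rangle)$ and variance at most $4\theta$. It therefore equals $\theta(w'-\langle y_{t^*},\xi\rangle)$ plus an error whose second moment is at most $4\theta+2\theta^2\le3x/w$.

Because $|\langle y_{t^*},\xi\rangle|\le x+1\le w/50$, the main term is within $0.06x$ of $x/2$. The error is at most $x/8$ in absolute value, except with probability $L/(xw)$. In that case,
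$$t^*\in S_{j+1}:=\{t\in S':|X_t(\xi')|\le3x/4\}.$$

*Retaining width.* Let $h'$ equal $h$ outside $I$, with fresh signs on $I$. Then $h'$ is uniform and independent of $\xi'$ and the past. The variable $\langle y_{t^*},h'\rangle$ has mean $(1-\theta)w'\ge w'-\sqrt{xw}/20$ and variance at most $2+2\theta$. So, except with probability $L/(xw)$, we have both $t^*\in S_{j+1}$ and $\langle y_{t^*},h'\rangle\ge w'-\sqrt{xw}/10$.

Conditioning on $\xi'$ and using Markov's inequality and (F1) gives (3) for $S_{j+1}$, except with probability $L/(xw)$. Set $\xi^{j+1}:=\xi'$.

*Conclusion.* Whichever sign was used, $\xi^{j+1}$ arises from $\xi^j$ by resampling each coordinate with the deterministic probability $x_j/(2w)$. After a failure, we continue with this same resampling. Hence every $\xi^j$ is uniform. The total failure probability is at most
$$\frac L{w^2}+\sum_{j<k}\frac L{x_jw}\le\frac L{w^2}+\frac L{\epsilon w}.$$
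On success, (F2) gives $|S_k|\ge e^{w^2/4}$. ∎

### B.2 Proof of Theorem 3.4

Fix $a$ and $u$. Let $T:=\{(b-a)/\sigma:b\in B\}$, $W:=\Gamma/\sigma$ and $\epsilon:=\eta/\sigma\le W$. Each $t\in T$ has norm at most $1$ and coordinate sum $0$. Let $U$ be a uniformly random permutation of $u$, and let $N$ count the $t$ with $|\langle t,U\rangle|\le\epsilon$. By (2), the first claim follows from
$$\mathbb P(N<M)\le\frac{L\log M}{\epsilon W}. \tag{4}$$

**Choosing a pairing.** The function $x\mapsto\mathbb E_\phi\max_t\langle t,\phi\cdot x\rangle$, with $\phi$ a uniform permutation, is convex and permutation invariant. It is unchanged by adding constants to $x$. Centering any $r\in[0,1]^d$ gives a point of the polytope $\{x\in[-1,1]^d:\sum_ix_i=0\}$. Therefore $W\le\mathbb E\max_t\langle t,x\rangle$, where $x$ is a uniformly random vertex of this polytope.

The vertices have $k:=\lfloor d/2\rfloor$ entries equal to $1$, $k$ entries equal to $-1$, and any remaining entry $0$. We can sample one by choosing $k$ disjoint pairs of coordinates at random and orienting each pair at random. So there is a fixed pairing $(i_l,j_l)_{l\le k}$ for which the vectors $z_t:=(t_{i_l}-t_{j_l})_l$ have width $W'\ge W$. They satisfy $\|z_t\|^2\le2$.

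**Reducing to signs.** Let $\mathcal G$ record which two coordinates of $u$ are sent to each pair, but not their order. Put $\lambda_l:=|U_{i_l}-U_{j_l}|/2\le1/2$ and $v:=\mathbb E\lambda_l$. Given $\mathcal G$,
$$\langle t,U\rangle=m_t+\langle y_t,\xi\rangle,\qquad y_{t,l}:=\lambda_lz_{t,l},$$
where $\xi$ is a uniform sign vector and $m_t$ is $\mathcal G$-measurable. Exchangeability and $\sum_it_i=0$ give
$$\mathbb E\big[m_t^2+\|y_t\|^2\big]=\mathbb E\langle t,U\rangle^2=\tfrac12\|t\|^2\,\mathbb E(U_1-U_2)^2\le v. \tag{5}$$

We also need the covariance of $(\lambda_l)$. For any function $f$ with sum zero on the two-element subsets of $\{1,\dots,d\}$,
$$\sum_{e\cap e'=\varnothing}f(e)f(e')=\sum_ef(e)^2-\sum_i\Big(\sum_{e\ni i}f(e)\Big)^2\le\sum_ef(e)^2.$$
So when $k\ge2$, the common correlation of the $\lambda_l$ lies between $-1$ and $\binom{d-2}{2}^{-1}\le1/(k-1)$. For every $k$, their covariance matrix therefore has operator norm at most $2\operatorname{Var}\lambda_1\le v$.

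Draw a sign vector $h$ independently of the permutation, and let $t^*$ maximize $\langle z_t,h\rangle$, with maximum $Z$. Given $h$, the variable $\langle y_{t^*},h\rangle$ has mean $vZ$ and variance at most $2v$. Also, $\operatorname{Var}(vZ)\le4v^2\le2v$. Together with (5), this shows that
$$Q:=m_{t^*}^2+\|y_{t^*}\|^2+(\langle y_{t^*},h\rangle-vW')^2$$
has $\mathbb EQ\le5v$.

Define $\rho^2:=v+2\,\mathbb E[Q\mid\mathcal G]$. Then $\mathbb E\rho^2\le11v$ and $\mathbb P(Q\le\rho^2\mid\mathcal G)\ge1/2$. By (F1), the vectors $y_t$ indexed by
$$S:=\{t:|m_t|\le\rho,\ \|y_t\|\le\rho\}$$
have width at least $vW-3\rho$.

**Case $v\ge\epsilon/W$.** Let $L_1$ be a sufficiently large absolute constant. If $\rho\le vW/(L_1\sqrt{\log M})$, then
$$w(S)/\rho\ge vW/(2\rho)\ge\max\big(w_0,2\sqrt{\log M}\big).$$
Applying Lemma B.1 after dividing by $\rho$ gives
$$\mathbb P(N<M\mid\mathcal G)\le\frac{L\rho^2}{\epsilon vW}+\frac{L\rho^2\log M}{v^2W^2}.$$
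For larger $\rho$, this inequality holds trivially once $L\ge L_1^2$. Taking expectations yields $L/(\epsilon W)+L\log M/(vW^2)$, which proves (4).

**Case $v<\epsilon/W$.** By (5), each $t$ has $\mathbb P(|\langle t,U\rangle|>\epsilon)\le1/(\epsilon W)$. Hence $N\ge|T|/2$, except with probability $2/(\epsilon W)$. This proves (4) if $|T|\ge2M$. Otherwise, (F2) gives $\epsilon W\le W^2\le4\log(2M)$, and (4) is trivial.

**The orbit ratio.** Take $M:=5K|A|$ and a union bound over $A$. Outside a fraction $q:=L|A|\log M/(\epsilon W)$ of the orbit, $p(A\mid u')\le1/4+1/5<1/2$. If $1\le n\le1/(2q)$, then $1-q\ge1/2\ge nq$, as required. ∎

### B.3 Proof of Proposition 3.5

Let $m:=4kr^2$. The outcomes consist of two sets $F,F'$ of size $k$ and $m$ pairs $(i_l,j_l)$, so $d=2k+2m$. Let $a$ be uniform. For a sufficiently small $\lambda>0$, let $B$ consist of the lotteries
$$a+\frac\lambda{\sqrt k}(\mathbf 1_F-\mathbf 1_{F'})+\frac\lambda{\sqrt m}\sum_l\xi_l(e_{i_l}-e_{j_l}),\qquad\xi\in\{\pm1\}^m.$$
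Then $\sigma=2\lambda$, and independent fair bits as rewards give $\Gamma=\lambda\sqrt m/2$. Setting $\eta:=\lambda/(4\sqrt k)$ gives the stated parameters.

Let $p$ choose the lowest-valued option if all others exceed it by more than $\eta$, and choose uniformly otherwise. This rule is EU-determined, and options within $\eta$ of each other receive equal probability.

Let $u$ have $r$ ones and $d-r$ zeros. If a permutation puts a one in $F$ and none in $F'$, then every $b$ exceeds $a$ by at least $\lambda(1/\sqrt k-r/\sqrt m)=2\eta$, so $a$ is selected. This has probability at least
$$\frac{rk}{d}\Big(1-\frac{2k(r-1)}{d-1}\Big)\ge\frac1{10r}\cdot\frac34\ge\frac1{14r}.\qquad∎$$

## Appendix C: Near-ties under Gaussian priors

In the lemmas below, $X_t=m_t+\langle z_t,g\rangle$ for $t$ in a finite set $T$, where $g$ is standard Gaussian, $\|z_t\|\le1$ and $|m_t|\le\Delta$. For $\epsilon\in(0,1]$, let $N_\epsilon:=|\{t:|X_t|\le\epsilon\}|$.

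### C.1 A non-asymptotic bound

We use the one-dimensional case of Neeman (2014, Theorem 1.4). Let $(Y_t)$ be a finite centered Gaussian family with positive variances and nonnegative covariances. If Borel sets $E_t$ and numbers $q_t$ satisfy $\mathbb P(Y_t\in E_t)=\mathbb P(Y_t\le q_t)$, then
$$\mathbb P(\forall t:Y_t\in E_t)\le\mathbb P(\forall t:Y_t\le q_t). \tag{6}$$

**Lemma C.1 (Many near-ties, with exponentially small failure probability).** *For every integer $M\ge1$,*
$$\mathbb P(N_\epsilon<M)\le\frac9\epsilon\exp\Big(-\frac14\Big(w(T)-\Delta-1-2\sqrt{\log(4M/\epsilon)}\Big)_+^2\Big).$$

*Proof.* Let $Y_t:=\langle z_t,g\rangle+g_0$, with $g_0$ an independent standard normal. These variables have nonnegative covariances and variances $s_t^2\in[1,2]$.

Divide $[-\epsilon/2,\epsilon/2]$ into $M$ equal intervals, and independently assign a uniformly random one, $J_t$, to each $t$. Let $E$ be the event that $m_t+Y_t\notin J_t$ for all $t$. Given the intervals,
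$$\mathbb P(m_t+Y_t\in J_t)\ge\frac\epsilon{4M}e^{-(\Delta+1)^2/2s_t^2}\ge e^{-q^2/2s_t^2}\ge\mathbb P(Y_t>q),$$
where $q:=\Delta+1+2\sqrt{\log(4M/\epsilon)}$. So (6) and (F3) give
$$\mathbb P(E)\le\mathbb P(\max_tY_t\le q)\le e^{-(w(T)-q)_+^2/4}.$$

Conversely, suppose that $N_\epsilon<M$ and $|g_0|\le\epsilon/2$. Then at most $M-1$ indices have $|m_t+Y_t|\le\epsilon/2$. They all miss their intervals with probability at least $(1-1/M)^{M-1}\ge1/e$. Since $\mathbb P(|g_0|\le\epsilon/2)\ge\epsilon/3$, we obtain $\mathbb P(E)\ge\frac\epsilon9\mathbb P(N_\epsilon<M)$. ∎

### C.2 Spending width to reach a target

**Lemma C.2 (One step).** *Let $S\subseteq T$ be nonempty, and let $|\mu|\le w:=w(S)$. There is a function $r(g)\ge0$, stochastically dominated by $|\mathcal N(0,1)|$, such that*
$$\{t\in S:|\langle z_t,g\rangle-\mu|\le3+r(g)\}$$
*is always nonempty and has width at least $\sqrt{w^2-\mu^2}-5$.*

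*Proof.* Put $\mu':=\sqrt{w^2-\mu^2}$, and write $(\mu,\mu')=w(\cos\theta,\sin\theta)$. Let $g'$ be an independent copy of $g$. The vectors $h:=g\cos\theta+g'\sin\theta$ and $h':=-g\sin\theta+g'\cos\theta$ are independent standard Gaussians. If $t^*$ maximizes $\langle z_t,h\rangle$ over $S$, then
$$(\langle z_{t^*},g\rangle-\mu)^2+(\langle z_{t^*},g'\rangle-\mu')^2=(\langle z_{t^*},h\rangle-w)^2+\langle z_{t^*},h'\rangle^2.$$
This has expectation at most $2$, so it exceeds $9$ with probability at most $2/9$. For a set of $g$ of measure at least $5/9$, it is therefore at most $9$ with conditional probability at least $1/2$. For these $g$, (F1) gives the conclusion with $r=0$.

Choose a closed subset $G$ of this set with measure at least $1/2$. Let $r(g):=\operatorname{dist}(g,G)$. Comparing $g$ with a nearest point of $G$ and applying (F4) completes the proof. ∎

**Lemma C.3 (Many steps).** *Let $w(T)\ge W$, where $W$ exceeds a sufficiently large absolute constant. Suppose that $x,y\ge0$ satisfy*
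$$\sqrt{(\Delta+x)^2+y^2}\le W-W^{4/5}.$$
*With probability at least $1-e^{-x^2/2}$, the set $\{t:|X_t|\le\frac12\exp(-W^{1/5})\}$ is nonempty and has width at least $y$.*

*Proof.* Put $q:=1-W^{-1/2}$ and $k:=\lceil W^{3/4}\rceil$. Let $s_j:=s_0q^j$, normalized so that $\sum_{j=1}^ks_j^2=1$. Then $s_0\ge W^{-1/4}$. Write $g=\sum_{j=1}^ks_jg_j$ with independent standard Gaussians $g_j$.

Split $T$ by the value of $m_t$ into at most $W^2$ groups. By (F3), there are $S_0\subseteq T$ and $m\in[-\Delta,\Delta]$ with $|m_t-m|\le s_0$ on $S_0$ and $w(S_0)\ge W-2\sqrt{\log W}$. Define
$$D_t^j:=m_t-m+\sum_{i=1}^j\big(s_i\langle z_t,g_i\rangle+ms_i^2\big),$$
so that $D_t^k=X_t$. We maintain a nonempty set $S_j$ and an integer $e_j$ such that $|D_t^j/s_j-e_j|\le1$ on $S_j$, starting from $e_0=0$.

At step $j$, put $\mu_j:=-ms_j-e_{j-1}/q$. If $|\mu_j|>w(S_{j-1})$, stop and set all remaining $r_i$ to $0$. Otherwise, apply Lemma C.2 to $S_{j-1}$, $\mu_j$ and $g_j$, obtaining $r_j$. On the resulting set,
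$$\Big|\frac{D_t^j}{s_j}\Big|=\Big|\frac1q\Big(\frac{D_t^{j-1}}{s_{j-1}}-e_{j-1}\Big)+\langle z_t,g_j\rangle-\mu_j\Big|\le5+r_j. \tag{7}$$
Split this set by rounding $D_t^j/s_j$ towards zero. Let $S_j$ be the widest part and $e_j$ its integer, so $|e_j|\le5+r_j$. By (F3),
$$w(S_j)\ge\sqrt{w(S_{j-1})^2-\mu_j^2}-\lambda_j,\qquad\lambda_j:=5+\sqrt{2\log(11+2r_j)}.$$
Induction and the Euclidean triangle inequality give, after each completed step,
$$w(S_0)\le\Big(w(S_j)^2+\sum_{i\le j}\mu_i^2\Big)^{1/2}+\sum_{i\le j}\lambda_i. \tag{8}$$

Given the past, each $r_j$ is dominated by $|\mathcal N(0,1)|$. So $\sum_jr_j^2$ is dominated by a chi-squared variable with $k$ degrees of freedom. By Gaussian concentration, $\|r\|_2\le x+\sqrt k$ with probability at least $1-e^{-x^2/2}$. On this event, since $x\le W$,
$$\|\mu\|_2\le\Delta+\frac{x+6\sqrt k}q\le\Delta+x+L\sqrt W,\qquad\sum_i\lambda_i\le LW^{3/4}\sqrt{\log W}.$$
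For large $W$, these error terms and the initial loss total less than $W^{4/5}$.

If we stopped at step $j$, then (8) for $j-1$ would give $W<\Delta+x+W^{4/5}$, a contradiction. So all steps are completed, and (8) gives
$$W<\sqrt{w(S_k)^2+(\Delta+x)^2}+W^{4/5}.$$
Hence $w(S_k)\ge y$. Finally, (7) gives $|X_t|\le2Wq^{k-1}\le\frac12\exp(-W^{1/5})$ on $S_k$. ∎

### C.3 Reaching the finest resolution

**Lemma C.4 (Separated families).** *For $\delta,\zeta\in(0,1)$ there are $\theta,n_0>0$ with the following property. If $\Delta\le1$, the $z_t$ are at pairwise distance at least $\delta$, and $|T|\epsilon\ge n_0$, then $\mathbb P(N_\epsilon<\theta|T|\epsilon)\le\zeta$.*

*Proof.* Let $n:=|T|$, and let $\lambda>0$ be chosen below. Let $V$ be spanned by the eigenvectors of $\frac1n\sum_tz_tz_t^\top$ with eigenvalue above $\lambda$. Let $y_t$ be the projection of $z_t$ onto $V^\perp$. The matrix has trace at most $1$, so
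$$\dim V\le1/\lambda,\qquad\sum_{t,t'}\langle y_t,y_{t'}\rangle^2\le\lambda n^2.$$
Any subspace of dimension at most $1+1/\lambda$ has at most $J=J(\delta,\lambda)$ of the $z_t$ within distance $\delta/4$. This holds because their projections are $\delta/2$-separated points of its unit ball.

Condition on the projection $g_V$ of $g$ onto $V$. Call $t$ *good* if $\|y_t\|\ge\delta/4$ and $|\langle z_t,g_V\rangle|\le3/\sqrt\zeta$. If $n_0\ge4J$, then Markov's inequality shows that at least $n/2$ indices are good with probability at least $1-\zeta/2$. Assume this from now on.

For good $t$, the conditional density of $X_t$ on $[-1,1]$ is at least some $c=c(\delta,\zeta)>0$. So the number $N'$ of good indices with $|X_t|\le\epsilon$ has conditional mean $\nu\ge cn\epsilon$.

For each $t$, at most $J$ indices $t'$ have $\operatorname{dist}(y_{t'},\mathbb Ry_t)<\delta/4$. These pairs, which include the diagonal, contribute at most $J\nu$ to $\operatorname{Var}N'$.

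For every other good pair, the conditional covariance matrix has determinant at least $(\delta/4)^4$. This remains true as its off-diagonal entry moves to zero. The means and covariances lie in a compact set depending only on $\delta$ and $\zeta$. Hence, on $[-1,1]^2$, the joint density differs from the product of its marginals by at most $c'|\langle y_t,y_{t'}\rangle|$, where $c'=c'(\delta,\zeta)$. By Cauchy–Schwarz,
$$\frac{\operatorname{Var}N'}{\nu^2}\le\frac J{cn_0}+\frac{4c'\sqrt\lambda}{c^2}.$$
Choose $\lambda$, and then $n_0$, to make this at most $\zeta/8$. Chebyshev's inequality gives the claim with $\theta=c/2$. ∎

**Lemma C.5 (The sharp threshold for near-ties).** *Fix $\kappa\in(0,1)$. Suppose that $w(T)\ge W$ and $\Delta^2+2\log(M/\epsilon)\le(1-\kappa)W^2$ for an integer $M\ge1$. Then $\mathbb P(N_\epsilon<M)\to0$ as $W\to\infty$, uniformly in all other data.*

*Proof.* Put $\Lambda:=\sqrt{2\log(M/\epsilon)}$, $\gamma:=\kappa/20$, $\delta:=\gamma/10$ and $s:=1/W$. Write $g=\sqrt{1-s^2}\,g'+sg''$ with independent standard Gaussians.

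The family $X'_t:=m_t+\sqrt{1-s^2}\langle z_t,g'\rangle$ has width at least $W-1$. Apply Lemma C.3 to it with $x=\gamma W$ and $y=\Lambda+4\gamma W$. This is allowed for large $W$, because
$$\sqrt{(\Delta+x)^2+y^2}\le(\sqrt{1-\kappa}+5\gamma)W\le(1-\kappa/4)W.$$
So with probability $1-o(1)$, the set $S:=\{t:|X'_t|\le s\}$ has $w(S)\ge\Lambda+4\gamma W$.

Condition on such a $g'$. On $S$, the variables $X_t/s$ have vectors $z_t$ and means bounded by $1$. It suffices to find $M$ of them in $[-\epsilon,\epsilon]$.

Choose a maximal $\delta$-separated subfamily $S'\subseteq S$. Partition $S$ into $|S'|$ clusters, each within distance $\delta$ of a member of $S'$. By (F3), one of the following cases holds.

*Many clusters: $\sqrt{2\log|S'|}\ge\Lambda+\gamma W$.* Then $|S'|\epsilon\ge Me^{\gamma^2W^2/2}$. Apply Lemma C.4 to $S'$ with arbitrarily small $\zeta$.

*A wide cluster: some cluster has width at least $3\gamma W$.* Condition also on the component of $g''$ along the cluster's center, if the center is nonzero. The remaining vectors have norm at most $\delta$ and width at least $3\gamma W-1$. With probability $1-o(1)$, the conditional means are bounded by $\gamma W$.

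After dividing by $\delta$, the width exceeds the bound on the means by at least $19W$. Since $\log(M/\epsilon)\le W^2/2$, Lemma C.1 bounds the failure probability by $9\exp(W^2/2-(17W)^2/4)$ for large $W$. This tends to zero. ∎

### C.4 Proofs of the results in Section 4

**Proof of Theorem 4.1.** Put $\epsilon:=\eta/\sigma$. Let $N^+$ and $N^-$ count the $b\in B$ for which $(b-a)^\top u$ lies in $[0,\eta]$ and in $[-\eta,0]$, respectively. By (2),
$$P\le\sum_\pm\mathbb E\min(1,K/N^\pm)\le\sum_\pm\big(K/M+\mathbb P(N^\pm<M)\big) \tag{9}$$
for every $M\ge1$. Each $N^\pm$ is the count $N_{\epsilon/2}$ for the family $(b-a)^\top u/\sigma\mp\epsilon/2$. This family has width $W$ and means bounded by $\Delta+1$.

*Item 1.* Let $D:=(W-\Delta)_+$. We may assume that $D>0$ and $\epsilon e^{D^2/17}\ge1$. Take $M:=\lceil\epsilon e^{D^2/17}\rceil$. Lemma C.1 gives
$$\mathbb P(N^\pm<M)\le\frac{18}\epsilon\exp\Big(-\frac14\big((1-2/\sqrt{17})D-6\big)_+^2\Big)\le\frac L\epsilon e^{-D^2/17},$$
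since $1-2/\sqrt{17}>1/2$. Now apply (9).

*Item 2.* Take $M:=\lceil KW\rceil$. For large $W$, we have $(\Delta+1)^2+2\log(2M/\epsilon)\le(1-\kappa/2)W^2$. Apply Lemma C.5 and (9).

*Item 3.* Let $D:=W-W^{4/5}-\Delta-1$. The claim is trivial if $W$ is bounded or $D\le0$. Otherwise, for $0\le s\le D^2/2$, apply Lemma C.3 with $y=\sqrt{2s}$ and $x=\sqrt{D^2-2s}$. Its hypothesis follows from the triangle inequality. Since $\epsilon\ge\exp(-W^{1/5})$, (F2) gives $\mathbb P(N^\pm<e^s)\le e^{s-D^2/2}$. Therefore,
$$\mathbb E\min(1,1/N^\pm)=\int_0^\infty e^{-s}\,\mathbb P(N^\pm<e^s)\,ds\le(1+D^2/2)e^{-D^2/2}.$$
By (9), $P\le2K(1+D^2/2)e^{-D^2/2}$. Finally, use $K\le\exp(W^{1/5})$ and $D^2\ge(W-\Delta)^2-4W^{9/5}$. ∎

**Proof of Proposition 4.2.** Let the options be point masses on distinct outcomes, with $|B|=n$ and $u(a)=0$.

*Item 1.* Let the $u(b)$ be independent $\mathcal N(-\Delta,1)$ variables, so $W^2=(2+o(1))\log n$. The rule $p(c\mid u)\propto e^{-|u(c)|/\eta}$ is EU-determined and $(\eta,e,0)$-impartial. Since $\eta\Delta\le1/2$,
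$$\mathbb Ee^{-|u(b)|/\eta}\le\frac{e^{-\Delta^2/2}}{\sqrt{2\pi}}\int e^{-|x|(1/\eta-\Delta)}\,dx\le2\eta e^{-\Delta^2/2}.$$
Jensen's inequality gives $\mathbb Ep(a\mid u)\ge(1+2n\eta e^{-\Delta^2/2})^{-1}$. As $\eta=e^{1-\ell}$, this tends to $1$ under the stated condition.

*Item 2.* Let $u(b):=-\Delta+\sqrt{1-\rho^2}\,g_0+\rho g_b$, with independent standard normals and $\rho:=W/\mathbb E\max_bg_b$. As $n\to\infty$, we have $\rho\to0$, and $\max_bu(b)$ converges in probability to $W-\Delta+g_0$. The maximizer selects $a$ when this maximum is negative. ∎

**Proof of Corollary 4.3.** Statement 2 implies statement 3 by item 1 of Theorem 4.1. Statement 3 implies statement 1 by item 3 of Proposition 3.2.

For the remaining implication, Chebyshev's inequality and (F3) give $\max_b(b^\top u-Y)\le\sigma(W+\Delta+2)$ with probability at least $1/2$. By independence, $a$ is the unique maximizer with probability at least $\frac12\mathbb P(\kappa g_0>W+\Delta+2)$. Since $\Delta$ is bounded, this can tend to zero only if $W\to\infty$. ∎
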